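# Heterogeneous Linear Regression without Medium-Size Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that many sources each contribute a small batch of samples, and that every source belongs to one of $k$ unknown subgroups. Jain, Sen, Kong, Das and Orlitsky [JSK+23] showed how to learn the regression vector of every subgroup that holds an $\alpha$ fraction of the batches, even when the input distributions are different, unknown and heavy-tailed. Their algorithm needs some medium-size batches, with about $\min(\sqrt k,1/\sqrt\alpha)$ samples each.

We show that batches of size two suffice. Our algorithm runs in time polynomial in $k$, $1/\alpha$ and the dimension $d$. It (1) uses a number of batches nearly linear in $d$; (2) allows different, unknown, heavy-tailed inputs, under a smoothness condition that a slight Gaussian perturbation always ensures; (3) needs no separation, and lets the other subgroups have arbitrary input-output relations; and (4) given quadratically many batches, tolerates a dimension-independent fraction of corrupted ones.

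The error is $\mathrm{poly}(k/\alpha)$ times the noise level, and for well-separated subgroups it is any desired fraction of the noise level. We prove that neither the polynomial factor nor the smoothness condition can be dropped. A known statistical query lower bound rules out batches of size one.

## 1 Introduction

A recommendation service may have millions of users and only a couple of ratings from each. No user provides enough data for a personal model, and a single pooled model ignores their differences. A standard compromise is to assume that the sources fall into $k$ unknown subgroups and to learn one model per subgroup.

For linear regression, Kong et al. [KSS+20] asked when an abundance of small batches can make up for a lack of large ones. Their algorithm, and the much more general one of [JSK+23], use two kinds of data. Batches of size two reduce the dimension. Medium-size batches, long enough to be clustered, then tell the subgroups apart. The required length grows with the number of subgroups, so if every source is small, collecting more sources does not help these algorithms.

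This paper removes the medium-size batches. We never cluster batches. Instead, we use pairs to learn a nonlinear representation of a *single* sample, from which its regression vector can be read off.

### 1.1 Our Results

Let $I$ be the set of subgroups that hold at least an $\alpha$ fraction of the batches, follow a linear model with noise variance at most $\sigma^2$, and have *spread* inputs. Spread means that the input is not concentrated along any line (Section 2.3).

**Theorem 1 (Informal).** *From $\tilde O(d)\cdot\mathrm{poly}(k/\alpha)$ batches of size two, a polynomial-time algorithm finds a list of at most $4/\alpha$ vectors that contains, for every $i\in I$, an estimate within $O(k^3\alpha^{-7/2}\sigma)$ of the regression vector $w_i$. It also finds a rule that, with probability $0.99$, computes such an estimate from one new sample of subgroup $i$. With $\tilde O(d^2)\cdot\mathrm{poly}(k/\alpha)$ batches, the same holds when a $\mathrm{poly}(\alpha/k)$ fraction of the batches is corrupted.*

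Without noise, accuracy $\epsilon$ costs only a factor polylogarithmic in $1/\epsilon$. With noise, the error drops to $\epsilon\sigma$ when the subgroups are $\mathrm{poly}(k/(\alpha\epsilon))\,\sigma$ apart. The last sentence of the theorem addresses the question about corrupted batches posed at the end of [JSK+23].

### 1.2 Comparison to Prior Work

The table lists the closest results. The last column says what may generate the batches outside the target subgroup.

| Work | Largest batch needed | Time | Target inputs | Other batches |
|---|---|---|---|---|
| [KSS+20] | $\tilde O(\sqrt k)$ | polynomial | isotropic | separated regressions |
| [KSKO20] | $\tilde O(k^{1/t})$ | $\mathrm{poly}(d,k^t)$ | standard Gaussian | separated regressions, a few corrupted |
| [DJKS23] | $\tilde O(1/\alpha)$ | polynomial | unknown, hypercontractive | adversarial |
| [JSK+23] | $\tilde O(\min(\sqrt k,\alpha^{-1/2}))$ | polynomial | unknown, hypercontractive | arbitrary subgroups |
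| [DKK+25] | $O_t(\alpha^{-6/t})$ | $\mathrm{poly}((td)^t/\alpha)$ | isotropic, certifiable moments | adversarial |
| [LL18] | 1 | exponential in $k$ | unknown Gaussian | noiseless separated regressions |
| [CQW26] | 1 | polynomial | standard Gaussian | Gaussian regressions |
| This paper | 2 | polynomial | unknown, spread | $k-1$ arbitrary subgroups, a few corrupted |

For batches of size one, a line of work [CLS20, DK20, DK25] recently led to the algorithm of Cao, Qi and Wang [CQW26]. It learns the mixture in total variation, and recovers the vectors exactly when there is no noise. It requires every subgroup to be a regression with standard Gaussian inputs.

In our generality, batches of size one are provably insufficient for statistical query algorithms. Take one regression of weight $\alpha$ with Gaussian inputs and $\sigma\le\alpha$, mixed with one arbitrary distribution. By [DKP+21, Theorem 1.5], reaching error $1/4$ requires tolerance $d^{-\Omega(1/\sqrt\alpha)}/\sigma$, or $2^{d^{\Omega(1)}}$ queries, or a list of size $2^{d^{\Omega(1)}}$. For $\sigma$ a small multiple of $\alpha^{7/2}$, Theorem 1 solves these instances from pairs. In this sense two is the optimal batch size.

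**What we gain and what we give up.** To our knowledge, ours is the first algorithm for unknown heterogeneous inputs that uses a fixed batch size and runs in time polynomial in $d$, $k$ and $1/\alpha$. It does not subsume [JSK+23], which allows discrete inputs and infinite $k$, achieves error $o(\sigma)$ without separation, and needs far fewer batches as a function of $k$ and $1/\alpha$. Theorem 4 shows that with pairs alone, neither its input assumptions nor its accuracy can be matched. Our polynomials have large degree, and we make no claim of practicality.

### 1.3 Techniques and Organization

The proof has three parts.

First, pairs let us simulate supervised least squares with the hidden subgroup as the label. The result is an embedding $G(x,y)\in\mathbb R^k$, but only up to an unknown rotation of $\mathbb R^k$.

Second, we avoid finding the rotation. We fit a regression whose coefficients are symmetric $k\times k$ matrices, so that $(yP_0-\sum_b x_bP_b)\,G(x,y)\approx0$. We prove that for *any* such fit, a typical sample of subgroup $i$ satisfies $G^\top P_bG\approx w_{i,b}\,G^\top P_0G$. This inequality is in the spirit of Wegner's estimate for random operators [Weg81]. We derive it from the boundedness of the Hilbert transform.

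Third, if the fit fails to cover a subgroup, it yields a feature that measurably improves the embedding. A bounded potential limits how often this can happen.

Gradient clipping and the use of pairs to find a gradient subspace come from [KSS+20, JSK+23]. The potential argument follows the pattern of [TTV09, HKRR18]. Appendix A gives further credits.

Section 2 states the results and Section 3 describes the algorithm. The proofs are in Appendices B–H.

## 2 Problem Formulation and Main Results

### 2.1 Problem Formulation

There are unknown distributions $\mathcal D_0,\dots,\mathcal D_{k-1}$ of samples $z=(x,y)\in\mathbb R^d\times\mathbb R$, with unknown weights $p_j\ge0$ summing to one. A *clean batch* is obtained by choosing $j$ with probability $p_j$ and drawing two independent samples $z,z'$ from $\mathcal D_j$.

Batches are independent. Each is clean with probability $1-\nu$, and otherwise comes from an arbitrary fixed distribution on pairs. Corrupted batches can model, for instance, infinitely many further subgroups of total weight $\nu$.

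### 2.2 Notation

We write $\mathbb E_j$ and $\Pr_j$ for $\mathcal D_j$. Plain $\mathbb E$ refers to a clean batch, each of whose samples has distribution $\mathcal D=\sum_jp_j\mathcal D_j$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and trace norms.

Let $\mathrm{clip}(v)=v/\max(1,\|v\|)$. This is the gradient of the Huber function $h$, where $h(v)=\|v\|^2/2$ for $\|v\|\le1$ and $h(v)=\|v\|-1/2$ otherwise.

The notation $\tilde O$ hides powers of the logarithms of all parameters, including $M/\sigma$ and $1/\delta$ below. Running time counts operations on real numbers, with singular value decomposition as a polynomial-time primitive.

### 2.3 Data Distributions

A random vector with density $q$ is **$\Gamma$-spread** if, for every unit vector $u$,
$$\int_{u^\perp}\operatorname*{ess\,sup}_{t\in\mathbb R}\,q(\xi+tu)\,d\xi\le\Gamma .$$
Equivalently, given the projection of $x$ on $u^\perp$, the conditional density of $u\cdot x$ has expected maximum at most $\Gamma$. In particular, $u\cdot x$ has density at most $\Gamma$.

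A Gaussian with covariance $\succeq s^2\mathrm{Id}$ is $(1/s)$-spread. The property is preserved by taking mixtures and by adding an independent vector. Hence *any* input perturbed by $\mathcal N(0,s^2\mathrm{Id})$ is $(1/s)$-spread. The isotropic multivariate $t$ distribution with three degrees of freedom, which has no fourth moment, is $1$-spread.

As in [JSK+23], every subgroup has bounded input second moments. We normalize so that $\mathbb E_j[xx^\top]\preceq\mathrm{Id}$ for all $j$. Fix $\alpha>0$, $\Gamma\ge1$ and $M\ge\sigma>0$, which are known to the algorithm along with $k$. Let $I$ be the set of indices $i$ with $p_i\ge\alpha$ that satisfy the following.

1. (Input distribution) Under $\mathcal D_i$, the input $x$ is $\Gamma$-spread.
2. (Input-output relation) Under $\mathcal D_i$, $y=w_i\cdot x+\eta$, where $\|w_i\|\le M$ and $\eta$ is independent of $x$, with mean zero and variance at most $\sigma^2$.

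Nothing more is assumed about $j\notin I$. Such a subgroup may overlap the subgroups in $I$ in any way.

### 2.4 Main Results

#### 2.4.1 Estimating regression vectors

A *decoder* maps a sample either to a vector in $\mathbb R^d$ or to the symbol $\perp$, which means that it abstains.

**Theorem 2.** *Let $\beta,\delta\in(0,1/4]$ and $K=2^{21}\,\Gamma k^3\alpha^{-7/2}\beta^{-4}$. There is $\Pi=\mathrm{poly}(k,\Gamma,1/\alpha,1/\beta)$ with the following property. Suppose Algorithm 1 is given either $\tilde O(d\,\Pi)$ batches with $\nu=0$, or $\tilde O(d^2\Pi)$ batches with $\nu\le1/\Pi$. It runs in time polynomial in this number. With probability at least $1-\delta$, it returns a list $L$ of at most $4/\alpha$ vectors and a polynomial-time decoder such that, for every $i\in I$,*
$$\min_{w\in L}\|w-w_i\|\le5K\sigma\qquad\text{and}\qquad\Pr\nolimits_i\big[\,\|\mathrm{dec}(z)-w_i\|\le K\sigma\,\big]\ge1-\beta .$$

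Neither $K$ nor $\Pi$ depends on $d$, on $M/\sigma$, or on the distances between the $w_i$. If there is no noise, $\sigma$ may be any positive number.

#### 2.4.2 Prediction for separated subgroups

Call $i\in I$ *$\Delta$-isolated* if $\Pr_j[\,|y-w_i\cdot x|\le\Delta\sigma\,]\le1/\Delta$ for every $j\ne i$. This holds, for example, if every $j\neq i$ satisfies conditions 1 and 2 and $\|w_j-w_i\|\ge2\Gamma\Delta^2\sigma$.

**Corollary 3.** *Let $\nu=0$ and $\epsilon\in(0,1]$. There is $\Delta=\mathrm{poly}(k,\Gamma,1/\alpha,1/\beta,1/\epsilon)$ such that $\tilde O(d)\,\mathrm{poly}(\Delta)$ batches and polynomial time yield, with probability $1-\delta$, a list of at most $4/\alpha$ vectors and a selection rule with the following property. Given one sample from any $\Delta$-isolated subgroup $i$, with probability $1-\beta$ the rule selects a list element $\hat w$ with*
$$\|\hat w-w_i\|\le\epsilon\sigma,\qquad\text{and hence}\qquad\mathbb E_i(\hat w\cdot x-y)^2\le(1+\epsilon^2)\sigma^2 .$$

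#### 2.4.3 Limits of small batches

**Theorem 4.** *In each case below there is a finite family of instances that all have the same batch distribution. The conclusion holds for a uniformly random instance and any algorithm, however many batches it sees.*

1. *For every sufficiently small $\alpha$, there is such a family with batch size two, $d=4$, $\Gamma=1$, $k=O(\alpha^{-10})$ and $0\in I$. With probability at least $9/10$, a list of at most $4/\alpha$ vectors is at distance $\Omega(\alpha^{-1/4}\sigma)=\Omega((k/\alpha)^{1/44}\sigma)$ from $w_0$.*
2. *For every batch size $b$ and all large $d$, there is such a family with $k=d^{O(b)}$ and $p_0\ge1/k$. All subgroups are noiseless regressions with unit vectors and a common isotropic input satisfying $\mathbb E(u\cdot x)^4\le3\|u\|^4$. A list that comes within $1/2$ of $w_0$ with probability $1/2$ must have size $2^{\Omega(d)}$.*

Part 1 shows that the error in Theorem 2 must contain a polynomial factor. Part 2 shows that the hypercontractivity assumption of [JSK+23] cannot replace spread inputs at any constant batch size.

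## 3 Algorithm for recovering regression vectors

The core of the algorithm is the subroutine LocalDecoder. It assumes $\sigma\le1$ and looks for the subgroups with $\|w_i\|\le r$. On input $r\ge1$ and $\beta\in(0,1)$, it sets
$$R=\frac{4r}\beta,\qquad\lambda=\frac{128k}{\beta^2\sqrt\alpha},\qquad\tau=\Big(\frac{\alpha}{100kRr}\Big)^2 .$$
Every expectation it needs is estimated from fresh batches, as described in Appendix B.

**Embedding.** Define $H:\mathbb R^{d+1}\to\mathbb R^k$ by $H_j=\sqrt{p_j}\,d\mathcal D_j/d\mathcal D$, with $H_j=0$ if $p_j=0$. Since $p_j\mathcal D_j\le\mathcal D$,
$$0\le H_j\le p_j^{-1/2},\qquad\mathbb E[H_j\,\varphi]=\sqrt{p_j}\,\mathbb E_j\varphi,\qquad\mathbb E\|H\|^2\le k. \tag{1}$$
The function $H$ is unknown. However, for any feature map $\Phi$, the matrix $N=\mathbb E[H\Phi^\top]$ satisfies
$$N^\top N=\sum_jp_j\,\mathbb E_j[\Phi]\,\mathbb E_j[\Phi]^\top=\mathbb E[\Phi(z)\Phi(z')^\top]. \tag{2}$$
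Pairs therefore determine $N$ up to a rotation on the left.

Consider the ridge regression of $H$ on $\Phi$, and define its score
$$\Psi(\Phi)=\mathbb E\|H\|^2-\min_W\big\{\mathbb E\|H-W\Phi\|^2+\|W\|_F^2\big\}\in[0,k].$$
Let $F^*=W\Phi$ for the minimizing $W$. The subroutine Embed$(\Phi)$ of Appendix C returns a function $F$ and a number $\psi$ such that, for some unknown orthogonal matrix $O$,
$$\sup_z\|OF(z)-F^*(z)\|\le\tau,\qquad|\psi-\Psi(\Phi)|\le\tau^2. \tag{3}$$

**Regression with matrix coefficients.** We clip the embedding and discard large outputs:
$$\omega(z)=\frac{\mathbb 1\{|y|\le R\}}{\max(1,\|F(z)\|)},\qquad G=\omega F .$$
A *pencil* is a tuple $P=(P_0,\dots,P_d)$ of symmetric $k\times k$ matrices. We write $P(z)=yP_0-\sum_{b=1}^dx_bP_b$ and $\|P\|^2=\sum_{b=0}^d\|P_b\|_F^2$. Consider the loss
$$J(P)=\mathbb E\Big[h\big(P(z)G\big)+\lambda\,h\big((2-G^\top P_0G)_+\big)\Big].$$
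The first term asks for a good fit, and the second penalizes the trivial fit $P=0$. The subroutine FitPencil$(G)$ of Appendix D runs gradient descent and returns $P$ with
$$J(P)\le J(0)=\tfrac32\lambda,\qquad\|\nabla J(P)\|\le\tau. \tag{4}$$

**Decoding.** The decoder defined by $(G,P)$ abstains if $G^\top P_0G<1$. Otherwise it returns
$$\mathrm{dec}(z)=\frac{(G^\top P_1G,\dots,G^\top P_dG)}{G^\top P_0G}. \tag{5}$$
For intuition, suppose that $G=a_j$ on subgroup $j$, for orthonormal vectors $a_j$. Then $P_0=\mathrm{Id}$ and $P_b=\sum_jw_{j,b}\,a_ja_j^\top$ give a good fit, and (5) returns $w_j$. The formula does not require knowing the $a_j$.

**Adding features.** Define the clipped residual, the associated gradient, and an abstention indicator:
$$Y=\mathrm{clip}(P(z)G),\qquad g=\frac{Y\otimes z}{2R},\qquad\chi=\mathbb 1\{|y|\le R,\ G^\top P_0G<1\}.$$
We compress $g$ to at most $2k$ coordinates and append it to $\Phi$, together with $\chi$. Thus the number and the size of the features never depend on $d$.

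> **Algorithm 1** MainAlgorithm
> 1. $L\gets\{0\}$ and $m\gets\lceil\log_2(M/\sigma)\rceil$.
> 2. For $s=2^m\sigma,\ 2^{m-1}\sigma,\ \dots,\ \sigma$:
>    - For each $w\in L$, run LocalDecoder$(10K,\beta/2)$ with every $y$ replaced by $(y-w\cdot x)/s$. Call the result $\mathrm{dec}_w$.
>    - Let $\mathrm{dec}(x,y)=w+s\cdot\mathrm{dec}_w(x,(y-w\cdot x)/s)$ for the first $w\in L$ whose decoder does not abstain, and $\perp$ if all abstain.
>    - Decode one sample from each of $n=\Theta(\alpha^{-1}\log\frac{m+1}{\alpha\delta})$ fresh batches. Call a decoded vector *popular* if at least $\alpha n/4$ decoded vectors lie within $2Ks$ of it.
>    - $L\gets$ a maximal set of popular vectors with pairwise distances greater than $4Ks$.
> 3. Return $L$ and $\mathrm{dec}$.

> **Algorithm 2** LocalDecoder$(r,\beta)$
> 1. $\Phi\gets$ the constant $1$, and $(F,\psi)\gets$ Embed$(\Phi)$.
> 2. Form $\omega$ and $G$ from $F$. Set $P\gets$ FitPencil$(G)$. Form $Y$, $g$ and $\chi$.
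> 3. Estimate $\mathbb E[\omega(z)g(z)\,\omega(z')g(z')^\top]$ within $\tau^2/2$ in spectral norm. Estimate each of the $k$ vectors $\mathbb E[G_l\,g]$ within $\tau$.
> 4. Let the columns of $U$ be an orthonormal basis for the span of the $k$ estimated vectors and the top $k$ right singular vectors of the estimated matrix.
> 5. Append $\phi=\big(\chi,\ \omega\,\mathrm{clip}(\sqrt\tau\,U^\top g)\big)$ to $\Phi$. Set $(F',\psi')\gets$ Embed$(\Phi)$.
> 6. If $\psi'\le\psi+3\tau^2$, return the decoder of $(G,P)$. Otherwise set $(F,\psi)\gets(F',\psi')$ and go to step 2.

**Guarantees for one scale.** The following theorem is proved in Appendix F.

**Theorem 5.** *Suppose $\sigma\le1$, and suppose that (3), (4) and the accuracies in step 3 hold in every round. Then LocalDecoder stops within $k/\tau^2+1$ rounds, and for every $i\in I$:*

1. *(Soundness) For every $\gamma\in(0,1)$,*
$$\Pr\nolimits_i\big[\mathrm{dec}(z)\neq\perp\ \text{and}\ \|\mathrm{dec}(z)-w_i\|>2^{13}\,\Gamma k^3\alpha^{-3/2}\beta^{-2}\gamma^{-2}\big]\le\gamma .$$
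2. *(Completeness) If $\|w_i\|\le r$, then $\Pr_i[\mathrm{dec}(z)=\perp]\le\beta$.*

The error in part 1 does not depend on $r$, so Algorithm 1 can halve the error at each scale. Part 1 also holds when $\|w_i\|>r$. A run started from the wrong element of $L$ may abstain, but it rarely gives a wrong answer. This keeps the list short.

## 4 Conclusion

For spread inputs and finitely many subgroups, two samples per source suffice to learn heterogeneous linear models in polynomial time, with a number of sources nearly linear in the dimension.

Several questions remain open. The exponents in Theorems 2 and 4 are far apart, and we do not know whether the error must grow with $k$ when $\alpha$ is fixed. We also do not know whether pairs can yield a list of polynomial size with error $o(\sigma)$ in the absence of separation.

## A Other related work

**Grouped samples.** Identifiability and consistent estimation of nonparametric mixtures from groups of samples are studied in [VS19, RVS20]. Our mixtures need not be identifiable, since we recover only the regression vectors. Factoring a pair statistic to obtain an embedding up to rotation is the idea behind spectral contrastive learning [HWGM21].

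**Implicit moments.** The algorithms of [LL22, DK25] also alternate between raising the degree of their features and compressing them to about $k$ dimensions. They use a known base distribution to estimate prescribed tensors. Our features are chosen adaptively by the fit.

**List-decodable regression.** For single samples, [KKK19, RY20] give algorithms with running time $d^{\mathrm{poly}(1/\alpha)}$. Recentering at each list element and halving the error is a standard device, used for example in [DKK+25].

## B Estimating expectations

**Lemma 6.** *Let $\varphi$ be a known efficiently computable function with values in $\mathbb R^n$, such that $\mathbb E_j[\varphi\varphi^\top]\preceq\mathrm{Id}$ for all $j$. Let $\zeta,\delta'\in(0,1)$. For an absolute constant $c>0$, each of the following can be estimated within $\zeta$, in polynomial time and with probability $1-\delta'$:*

1. *$\mathbb E\varphi$ in Euclidean norm, from $\tilde O(n/\zeta^2)$ batches, if $\nu\le c\zeta^2$;*
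2. *$\mathbb E[\varphi(z)\varphi(z')^\top]$ in Frobenius norm, from $\tilde O(n^2/\zeta^2)$ batches, if $\nu\le c\zeta^2$;*
3. *$\mathbb E[\varphi(z)\varphi(z')^\top]$ in spectral norm, from $\tilde O(n/\zeta^3)$ batches, if $\nu=0$.*

*Proof.* We use the following result of [DKP20]. Given $m$ samples of a vector in $\mathbb R^n$ with covariance $\preceq\mathrm{Id}$, of which a sufficiently small fraction $\nu'$ is corrupted, a polynomial-time algorithm estimates the mean within $O(\sqrt{\nu'}+\sqrt{(n+\log(1/\delta'))/m})$ with probability $1-\delta'$.

Together with a Chernoff bound on the number of corrupted batches, this gives part 1. It also gives part 2, because $\varphi(z)\otimes\varphi(z')$ has second moment $\sum_jp_j\,\mathbb E_j[\varphi\varphi^\top]^{\otimes2}\preceq\mathrm{Id}$.

For part 3, let $\bar\varphi=\varphi\,\mathbb 1\{\|\varphi\|^2\le16n/\zeta^2\}$. By Markov's inequality and Cauchy–Schwarz, $\|\mathbb E_j(\varphi-\bar\varphi)\|\le\zeta/4$. So truncation changes the target matrix by at most $\zeta/2$. The matrix $Z=\bar\varphi(z)\bar\varphi(z')^\top$ satisfies $\|Z\|\le16n/\zeta^2$ and $\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\le n$. The matrix Bernstein inequality completes the proof. ∎

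## C Estimating the embedding

**Lemma 7.** *Let $\Phi$ take values in $\mathbb R^n$, with $\|\Phi\|^2\le B$ and $B\ge1$.*

1. *$\mathbb E\|F^*\|^2\le k$.*
2. *If $\|\phi\|^2\le2$, then $\Psi((\Phi,\phi))-\Psi(\Phi)\ge\frac13\|\mathbb E[(H-F^*)\phi^\top]\|_F^2$.*
3. *Let $C=\mathbb E[\Phi\Phi^\top]$ and $A=\mathbb E[\Phi(z)\Phi(z')^\top]$. From estimates of $C$ and $A$ with Frobenius error $\zeta=\tau^2/(16kB)$, one can compute $(F,\psi)$ satisfying (3).*

*Proof.* The minimizer is $W=N(C+\mathrm{Id})^{-1}$. By (2),
$$\Psi=\mathrm{Tr}\big(A(C+\mathrm{Id})^{-1}\big)=\mathbb E\|F^*\|^2+\|W\|_F^2 .$$
Since $\Psi\le k$, part 1 follows.

For part 2, let $D=\mathbb E[(H-F^*)\phi^\top]$. Keep $W$ and give $\phi$ the coefficient matrix $D/3$. The ridge objective changes by at most $-\frac23\|D\|_F^2+\frac29\|D\|_F^2+\frac19\|D\|_F^2=-\frac13\|D\|_F^2$.

For part 3, we may assume that $\hat C\succeq0$ and that $\hat A$ is symmetric, since projecting onto these convex sets cannot increase the error. Let $A'$ be a positive semidefinite matrix of rank at most $k$ nearest to $\hat A$ in Frobenius norm. Factor $A'=\hat N^\top\hat N$ with $\hat N\in\mathbb R^{k\times n}$. Embed returns
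$$F=\hat N(\hat C+\mathrm{Id})^{-1}\Phi,\qquad\psi=\mathrm{Tr}\big(A'(\hat C+\mathrm{Id})^{-1}\big).$$
By (2), $A$ is itself positive semidefinite of rank at most $k$. Hence $\|A'-A\|_F\le2\zeta$ and $\|A'-A\|_1\le3\sqrt k\,\zeta$.

Polar decomposition gives $\|\hat NN^\top\|_1=\|A'^{1/2}A^{1/2}\|_1\ge\mathrm{Tr}(A'^{1/2}A^{1/2})$. Therefore
$$\min_O\|O\hat N-N\|_F^2=\mathrm{Tr}A'+\mathrm{Tr}A-2\|\hat NN^\top\|_1\le\|A'^{1/2}-A^{1/2}\|_F^2\le\|A'-A\|_1,$$
where the last step is the Powers–Størmer inequality [PS70].

Both $(C+\mathrm{Id})^{-1}$ and $(\hat C+\mathrm{Id})^{-1}$ have norm at most $1$, and they differ by at most $\zeta$. Also $\|N\|^2\le\mathrm{Tr}A\le B$. So
$$\|OF-F^*\|\le(3\sqrt k\,B\zeta)^{1/2}+B\zeta\le\tau,\qquad|\psi-\Psi|\le(3\sqrt k+B)\zeta\le\tau^2. \qquad∎$$

The estimates in part 3 come from Lemma 6, applied to $\Phi\otimes\Phi/B$ and to $\Phi/\sqrt B$.

## D Fitting the pencil

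For all $j$ and all $v\in\mathbb R^{d+1}$,
$$\mathbb E_j\big[\mathbb 1\{|y|\le R\}(v\cdot z)^2\big]\le4R^2\|v\|^2. \tag{6}$$
Both $G$ and $Y$ have norm at most $1$ and vanish when $|y|>R$. It follows that $\mathbb E_j[gg^\top]\preceq\mathrm{Id}$, so Lemma 6 applies to step 3 of Algorithm 2. Applying (6) to each matrix entry also gives $\mathbb E_j\|Q(z)G\|^2\le4R^2\|Q\|^2$ for every pencil $Q$.

**Lemma 8.** *Let $S=4R^2+\lambda$. A pencil satisfying (4) can be found using at most $16\lambda S/\tau^2+1$ estimates of $\nabla J$, each with error $\tau/4$. Each gradient is the mean of a function of dimension $O(k^2d)$ whose second moment under every $\mathcal D_j$ is $\preceq(2R+\lambda)^2\mathrm{Id}$.*

*Proof.* Differentiating gives
$$\langle\nabla J(P),Q\rangle=\mathbb E\Big[Y\cdot Q(z)G-\lambda\min\{1,(2-G^\top P_0G)_+\}\;G^\top Q_0G\Big]. \tag{7}$$
The integrand has $L^2(\mathcal D_j)$ norm at most $(2R+\lambda)\|Q\|$, which proves the second claim.

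Both $h$ and $t\mapsto h((2-t)_+)$ have $1$-Lipschitz gradients. Hence $J(P+Q)\le J(P)+\langle\nabla J(P),Q\rangle+\frac S2\|Q\|^2$.

FitPencil starts at $P=0$ and repeatedly obtains a gradient estimate $V$. If $\|V\|\le3\tau/4$, it stops, and then $\|\nabla J(P)\|\le\tau$. Otherwise it moves to $P-V/S$, which lowers $J$ by at least
$$\frac1S\Big(\frac{\|V\|^2}2-\frac{\tau\|V\|}4\Big)\ge\frac{3\tau^2}{32S}.$$
Since $J\ge0$ and $J(0)=3\lambda/2$, the bound on the number of steps follows. ∎

## E A good fit determines the regression vector

The next lemma is where spread inputs and the symmetry of the pencil are used. It needs no regularity of $G$ and no bound on $P$.

**Lemma 9.** *Let $i\in I$ and let $P$ be a pencil. Let $G$ be any measurable function into $\mathbb R^k$ with $\|G(z)\|\le1$ and $\|P(z)G(z)\|\le\epsilon$ for all $z$. Define $v(z)\in\mathbb R^d$ by $v_b=G^\top(P_b-w_{i,b}P_0)G$. Then*
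$$\mathbb E_i\|v\|\le8k^2\Gamma\epsilon .$$

*Proof.* Let $B(u)=\sum_bu_b(P_b-w_{i,b}P_0)$. Then $u\cdot v=G^\top B(u)G$, and under $\mathcal D_i$ we have $P(z)=\eta P_0-B(x)$.

*One direction.* Fix a unit vector $u$. Condition on $\eta$ and on the projection of $x$ on $u^\perp$. The sample is now a function $z_t$ of $t=u\cdot x$. Let $q$ be the conditional density of $t$, and let $\ell$ be its essential supremum. Since $\eta$ is independent of $x$, we have $\mathbb E_i\ell\le\Gamma$.

Write $G_t=G(z_t)$ and $e_t=P(z_t)G_t$. The matrices $P(z_t)$ are symmetric, and $P(z_t)-P(z_{t'})=(t'-t)B(u)$. So for $t\ne t'$,
$$G_t^\top B(u)G_{t'}=\frac{e_t\cdot G_{t'}-G_t\cdot e_{t'}}{t'-t}. \tag{8}$$

Let $S=\int G_tG_t^\top q(t)\,dt$ and $\tilde G_t=(S^{1/2})^+G_t$, where $+$ denotes the pseudoinverse. Then $G_t=S^{1/2}\tilde G_t$ almost surely, and $\int\tilde G_t\tilde G_t^\top q\,dt\preceq\mathrm{Id}$.

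For a unit vector $c\in\mathbb R^k$, put $f_t=c\cdot\tilde G_t$. This function is bounded, and it satisfies $\int f_t^2q\,dt\le1$ and $\int f_tG_tq\,dt=S^{1/2}c$. Put $\varphi_1(t)=q(t)f_te_t$ and $\varphi_2(t)=q(t)f_tG_t$. Dominated convergence and (8) give
$$c^\top S^{1/2}B(u)S^{1/2}c=\iint f_tf_{t'}\,G_t^\top B(u)G_{t'}\,q(t)q(t')\,dt\,dt'=2\lim_{\kappa\downarrow0}\iint_{|t-t'|>\kappa}\frac{\varphi_1(t)\cdot\varphi_2(t')}{t'-t}\,dt\,dt'.$$
The principal value operator with kernel $1/(t'-t)$ is $\pi$ times the Hilbert transform, so it has norm $\pi$ on $L^2(\mathbb R;\mathbb R^k)$. Moreover $\|\varphi_1\|_2^2\le\ell\epsilon^2$ and $\|\varphi_2\|_2^2\le\ell$. The symmetric matrix $S^{1/2}B(u)S^{1/2}$ therefore has norm at most $2\pi\ell\epsilon$. Consequently,
$$\int|G_t^\top B(u)G_t|\,q\,dt\le2\pi\ell\epsilon\int\|\tilde G_t\|^2q\,dt\le2\pi k\ell\epsilon .$$
Removing the conditioning and rescaling, we get $\mathbb E_i|u\cdot v|\le2\pi k\Gamma\epsilon\|u\|$ for all $u$.

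*All directions.* The vector $v(z)$ always lies in the orthogonal complement of the kernel of the linear map $B$. This subspace has dimension at most $k^2$. Averaging the last inequality over a standard Gaussian $u$ in this subspace gives $\sqrt{2/\pi}\;\mathbb E_i\|v\|\le2\pi k^2\Gamma\epsilon$. Finally, $2\pi\sqrt{\pi/2}<8$. ∎

## F Proof of Theorem 5

**Termination.** By (3), every round that does not stop raises $\Psi$ by more than $\tau^2$. Since $0\le\Psi\le k$, there are at most $k/\tau^2$ such rounds.

From now on, $F,G,P,U,\phi$ refer to the last round, and we fix $i\in I$.

**Soundness.** By (4), $\mathbb E\|P(z)G\|\le\frac32\lambda+\frac12\le2\lambda$. Hence $\mathbb E_i\|P(z)G\|\le2\lambda/\alpha$.

Put $\epsilon=4\lambda/(\alpha\gamma)$ and $G'=G\cdot\mathbb 1\{\|P(z)G\|\le\epsilon\}$. Then $\Pr_i[G'\ne G]\le\gamma/2$. Apply Lemma 9 to $G'$ and use Markov's inequality. With probability at least $1-\gamma$ under $\mathcal D_i$, we have both $G'=G$ and
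$$\|v\|\le16k^2\Gamma\epsilon/\gamma=2^{13}\,\Gamma k^3\alpha^{-3/2}\beta^{-2}\gamma^{-2}.$$
On this event, if the decoder does not abstain, then $\mathrm{dec}(z)-w_i=v/(G^\top P_0G)$ with denominator at least $1$. This proves part 1.

**Completeness.** Suppose $\|w_i\|\le r$. Let $O$ be as in (3), and let $a$ be its $i$-th row, a unit vector. Put $f=a\cdot F$, so that $a\cdot G=\omega f$. On the whole sample space define $\eta(z)=y-w_i\cdot x=\bar w\cdot z$, where $\bar w=(-w_i,1)$ has norm at most $2r$.

*Step 1: the new features do not distinguish $f$ from $H_i$.* In the last round, $\Psi$ rises by at most $5\tau^2$. Lemma 7(2) and (3) give $\|\mathbb E[(H-OF)\phi^\top]\|_F\le(\sqrt{15}+\sqrt2)\tau\le6\tau$. In particular,
$$\big|\mathbb E[(f-H_i)\chi]\big|\le6\tau,\qquad\big\|\mathbb E[(f-H_i)\,\omega\,\mathrm{clip}(\sqrt\tau\,U^\top g)]\big\|\le6\tau. \tag{9}$$

*Step 2: neither does the full gradient.* Let $u=\mathbb E[(f-H_i)\omega g]$. We bound its components inside and outside the range of $U$.

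By (1), $\omega|f-H_i|\le2/\sqrt\alpha$. Also $\mathbb E\|U^\top g\|^2\le2k$, and
$$\|U^\top g-\tau^{-1/2}\mathrm{clip}(\sqrt\tau\,U^\top g)\|\le\sqrt\tau\,\|U^\top g\|^2 .$$
So (9) gives $\|U^\top u\|\le6\sqrt\tau+4k\sqrt{\tau/\alpha}$.

The vector $\mathbb E[f\omega g]=\sum_la_l\,\mathbb E[G_lg]$ is within $\sqrt k\,\tau$ of the range of $U$. Next let $N=\mathbb E[H\omega g^\top]$. By (2), the matrix estimated in step 3 of Algorithm 2 is $N^\top N$, which has rank at most $k$. The $(k+1)$-st singular value of its estimate is thus at most $\tau^2/2$, and
$$\|N(\mathrm{Id}-UU^\top)\|^2\le\tau^2/2+\tau^2/2 .$$
Hence $\mathbb E[H_i\omega g]$, which is a row of $N$, is within $\tau$ of the range of $U$.

Altogether $\|u\|\le12k\sqrt{\tau/\alpha}$. Since $(a\cdot Y)\eta=2R\,g\cdot(a\otimes\bar w)$, we obtain
$$\big|\mathbb E[(f-H_i)\,\omega\,(a\cdot Y)\eta]\big|\le48kRr\sqrt{\tau/\alpha}\le\sqrt\alpha/2. \tag{10}$$

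*Step 3: stationarity.* Consider the pencil $Q_0=aa^\top$, $Q_b=w_{i,b}\,aa^\top$. It satisfies $Q(z)=\eta\,aa^\top$ and $\|Q\|\le2r$. By (4), $\langle\nabla J(P),Q\rangle\ge-2r\tau\ge-\sqrt\alpha/2$.

The minimum in (7) is nonnegative, and it equals $1$ whenever $\chi=1$. Using (7), then (10), then (1), we get
$$\lambda\,\mathbb E[\chi\,\omega^2f^2]\le\mathbb E[f\,\omega\,(a\cdot Y)\eta]+\frac{\sqrt\alpha}2\le\mathbb E[H_i|\eta|]+\sqrt\alpha\le2\sqrt{p_i}. \tag{11}$$
The last step uses $\mathbb E_i|\eta|\le\sigma\le1$.

*Step 4: abstentions are rare.* When $\chi=1$, we have $1/\omega=\max(1,\|F\|)$. By Lemma 7(1) and (3), $\mathbb E\max(1,\|F\|)^2\le1+(\sqrt k+\tau)^2\le4k$. Combining (1), (9), Cauchy–Schwarz and (11),
$$\sqrt{p_i}\,\Pr\nolimits_i[\chi=1]=\mathbb E[H_i\chi]\le\mathbb E[f\chi]+6\tau\le\big(8k\sqrt{p_i}/\lambda\big)^{1/2}+6\tau .$$
Since $p_i\ge\alpha$, the choices of $\lambda$ and $\tau$ give $\Pr_i[\chi=1]\le\beta/4+\beta/4$.

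The decoder abstains only if $\chi=1$ or $|y|>R$. As $\mathbb E_i|y|\le2r$, the second event has probability at most $\beta/2$. This proves part 2. ∎

## G Final estimation guarantees

### G.1 Proof of Theorem 2

Assume for now that all estimates are accurate. We show by induction that at the start of scale $s$, we have $|L|\le4/\alpha$, and every $w_i$ with $i\in I$ is within $10Ks$ of $L$. This holds at the first scale because $s\ge M$.

Replacing $y$ by $(y-w\cdot x)/s$ leaves the inputs unchanged. It turns subgroup $i\in I$ into a regression with vector $(w_i-w)/s$ and noise variance at most $1$. So Theorem 5 applies with $r=10K$ and with $\beta/2$ in place of $\beta$. For $\gamma=\alpha\beta/8$, its error bound equals $K$.

Fix $i\in I$. For the element of $L$ nearest to $w_i$, the decoder abstains with probability at most $\beta/2$. Each of the at most $4/\alpha$ decoders errs by more than $K$ with probability at most $\gamma$. Therefore
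$$\Pr\nolimits_i\big[\|\mathrm{dec}(z)-w_i\|\le Ks\big]\ge1-\beta. \tag{12}$$

A fresh sample thus decodes to within $Ks$ of $w_i$ with probability at least $(1-\nu)\alpha(1-\beta)\ge\alpha/2$. By a Chernoff bound, with probability $1-\delta/2$ at least $\alpha n/4$ of the $n$ samples do so, for all scales and all $i\in I$. Each of these decoded vectors is popular. By maximality, the new list has an element within $5Ks=10K(s/2)$ of $w_i$.

The balls of radius $2Ks$ around the new list elements are disjoint, and each contains at least $\alpha n/4$ decoded vectors. Hence $|L|\le4/\alpha$. This completes the induction. The last scale, $s=\sigma$, gives both conclusions of the theorem.

It remains to count resources. The quantities $r,R,\lambda,1/\tau$ are polynomial in $k,\Gamma,1/\alpha,1/\beta$. So are the number of rounds, the number of gradient steps, and the dimension and norm of $\Phi$.

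The algorithm therefore makes $(m+1)\,\mathrm{poly}(k,\Gamma,1/\alpha,1/\beta)$ calls to Lemma 6, each with $1/\zeta\le\mathrm{poly}(k,\Gamma,1/\alpha,1/\beta)$. The calls made by Embed have dimension independent of $d$, and the others have dimension $O(k^2d)$. For the matrix in step 3 we use Lemma 6(3) when $\nu=0$, and Lemma 6(2) otherwise. This gives the stated numbers of batches and the tolerance $\nu\le1/\Pi$.

Each call uses fresh batches, so its function is fixed before its data are drawn. We divide a failure probability of $\delta/2$ among the calls, and abort if a loop exceeds its proved length. Each feature is computed from $z$ and earlier features using stored matrices, so all functions can be evaluated in polynomial time. ∎

### G.2 Proof of Corollary 3

Run Algorithm 1. Given a new sample, select the list element $w$ nearest to its decoded vector. For a sample from $\mathcal D_i$, with probability $1-\beta$ we have $\|w-w_i\|\le\rho:=7K\sigma$. It suffices to refine every list element in advance, in such a way that any $w$ within $\rho$ of an isolated $w_i$ moves to within $\epsilon\sigma$ of it.

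Let $t=2^{12}\Gamma^2\rho/\epsilon$. Define $c(z)=\mathbb 1\{|y-w\cdot x|\le t\}$ and $\bar c(z)=c(z)\,\mathbb 1\{\|x\|^2\le8d\}$. Set
$$S=\mathbb E[c(z')\bar c(z)\,xx^\top],\qquad\mu=\mathbb E[c(z')\bar c(z)\,(y-w\cdot x)\,x].$$
The refined vector is an estimate of $w+S^{-1}\mu$. With $v=w_i-w$, $\eta=y-w_i\cdot x$ and $q_j=\mathbb E_jc$, its error is
$$S^{-1}\mu-v=S^{-1}\sum_jp_jq_j\,\mathbb E_j[\bar c\,\eta\,x]. \tag{13}$$

Fix a unit vector $u$. Under $\mathcal D_i$, the events $c=0$, $\|x\|^2>8d$ and $|u\cdot x|\le1/(8\Gamma)$ have probabilities at most $1/8$, $1/8$ and $1/4$. Hence $q_i\ge1/2$ and $S\succeq p_iq_i\,\mathrm{Id}/(128\Gamma^2)$.

For $j=i$, independence gives $\mathbb E_i[\mathbb 1\{\|x\|^2\le8d\}\,\eta x]=0$. So
$$|\mathbb E_i[\bar c\,\eta\,u\cdot x]|\le\mathbb E_i\big[|\eta|\,|u\cdot x|\,(\mathbb 1\{|\eta|>t/2\}+\mathbb 1\{|v\cdot x|>t/2\})\big]\le\frac{2\sigma^2+2\sigma\rho}t .$$
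This term contributes at most $512\Gamma^2\sigma\rho/t=\epsilon\sigma/8$ to (13).

For $j\ne i$, we have $|\eta|\le t+|v\cdot x|$ whenever $c=1$. Hence $\|\mathbb E_j[\bar c\,\eta x]\|\le2t$. If $\Delta\sigma\ge2t$, isolation gives
$$q_j\le1/\Delta+\Pr\nolimits_j[\,|v\cdot x|>\Delta\sigma/2\,]\le15K/\Delta .$$
These terms contribute $O(\Gamma^2Kt/(\alpha\Delta))$ in total, which is at most $\epsilon\sigma/8$ for a large enough polynomial $\Delta$.

Finally, $\|S^{-1}\|\le256\Gamma^2/\alpha$, $\|\mu\|\le t$, and $t/\sigma$ is polynomially bounded. So it is enough to estimate $S$ in spectral norm and $\mu/t$ in Euclidean norm to accuracy $1/\mathrm{poly}(\Delta)$. Their summands have norm and variance parameter at most $8d$. By the matrix Bernstein inequality, $\tilde O(d)\,\mathrm{poly}(\Delta)$ batches suffice. ∎

## H Proof of Theorem 4

**Part 1.** Let $\sigma=\sqrt{8\alpha}\le1$. Let $\mu$ be the distribution in which $x$ is uniform on the unit ball of $\mathbb R^4$ and $y$ is independent and uniform on $[-2,2]$. This input is $1$-spread, since the volumes of the unit balls of $\mathbb R^3$ and $\mathbb R^4$ have ratio $8/(3\pi)$.

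For $\|w\|\le1$, the slab $\{|y-w\cdot x|\le\sigma\}$ has mass $\sigma/2$. Conditioning $\mu$ on it gives a regression $\mathcal D^w$ with the same input and independent noise uniform on $[-\sigma,\sigma]$.

Choose a set $W$ of $\lceil40/\alpha\rceil$ vectors in the unit ball with pairwise distances $\Omega(\alpha^{1/4})$. The boundaries of their slabs cut $\mathbb R^5$ into $O(\alpha^{-5})$ cells. For a cell $a$ of positive mass $m_a$, let $\mu_a$ be $\mu$ conditioned on $a$.

Consider the mixture that has a subgroup $(\mu_a+\mu_b)/2$ of weight $m_am_b$ for each ordered pair of cells. Fix $w\in W$. The subgroups with both cells inside the slab of $w$ contribute
$$\sum_{a,b}m_am_b\Big(\frac{\mu_a+\mu_b}2\Big)^{\otimes2}=\frac{\sigma^2}8(\mathcal D^w)^{\otimes2}+\frac\sigma4\sum_am_a\,\mu_a^{\otimes2}$$
to the batch distribution. So we can replace them by $\mathcal D_0=\mathcal D^w$ with weight $\alpha$, together with the $\mu_a$, without changing that distribution. The resulting instance has $O(\alpha^{-10})$ subgroups, all with $\|x\|\le1$.

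The data are therefore independent of $w$. For a small constant $c$, a list of at most $4/\alpha$ vectors comes within $c\alpha^{1/4}=\Omega(\alpha^{-1/4}\sigma)$ of at most a tenth of $W$.

**Part 2.** Let $x$ be a vector of four-wise independent uniform signs supported on $O(d^2)$ points [ABI86]. It is isotropic and satisfies the fourth moment bound. For $w\in W=\{\pm d^{-1/2}\}^d$, let $\mathcal D^w$ be the distribution of $(x,w\cdot x)$.

The output takes values in a fixed set of size $d+1$. So all batch distributions $(\mathcal D^w)^{\otimes b}$ are supported on one set of size $n=d^{O(b)}$. Their convex hull $\mathcal C$ has dimension at most $n-1$.

Let $\bar c$ be the centroid of $\mathcal C$. By the Minkowski–Radon inequality, $\bar c-(v-\bar c)/(n-1)\in\mathcal C$ for every $v\in\mathcal C$. Hence, for every $w\in W$, there is $v'\in\mathcal C$ with
$$\bar c=\tfrac1n(\mathcal D^w)^{\otimes b}+\big(1-\tfrac1n\big)v'.$$
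By Carathéodory's theorem, $v'$ is a mixture of at most $n$ of the distributions $(\mathcal D^{w'})^{\otimes b}$. This gives an instance with $k=n+1$, $w_0=w$, $p_0=1/n$ and batch distribution $\bar c$.

Again the data are independent of $w$. Any two points of $W$ in a ball of radius $1/2$ differ in at most $d/4$ coordinates, so such a ball contains a $2^{-\Omega(d)}$ fraction of $W$. The bound on the list size follows. ∎
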